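# A min–max theorem for hidden convexity in partially separable optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonconvex problems whose objective and $m$ constraints are linear combinations, with arbitrary signs, of the variables and of convex functions $f_j$ of disjoint blocks of variables. Ben-Tal, den Hertog and Laurent showed that the epigraph relaxation of such a problem is exact if it attains its minimum and the constraints are *termwise parallel*. We prove a theorem for arbitrary constraints. It assumes that the $f_j$ are finite, convex and not affine on any line, and that the relaxation is bounded below.

A rank condition singles out *rigid* sets of blocks. Each contains at most $m-1$ variables, and for termwise parallel constraints only the empty set is rigid. Take any reference point and, for each rigid set, solve the relaxation with these blocks fixed at the reference point. The largest value obtained is an upper bound on the nonconvex optimum, with equality if the reference point is optimal. For two constraints, it follows that a single nonconvex equation determines the optimal value. Quadratic examples show that the bound $m-1$ is sharp.

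**Keywords:** hidden convexity, partially separable functions, exact convex relaxation, Helly-type theorem, robust optimization

## 1 Introduction

In this paper we determine how much hidden convexity a partially separable problem retains when no structure is imposed on its constraints. The problems have the form

$$(NCP)\qquad \min\ \alpha_0^Tx+\sum_{j=1}^N\beta_{0j}f_j(x_{[j]})\quad\text{s.t.}\quad \alpha_l^Tx+\sum_{j=1}^N\beta_{lj}f_j(x_{[j]})\le\rho_l\quad(l=1,\dots,m).$$

The vector $x\in\mathbb R^n$ is split into disjoint blocks $x_{[0]},x_{[1]},\dots,x_{[N]}$. For $j\ge1$, block $j$ has $d_j\ge1$ variables and $f_j:\mathbb R^{d_j}\to\mathbb R$ is convex. Block $0$ enters only linearly and may be empty. The coefficients $\beta_{lj}$ may have either sign.

Following Ben-Tal, den Hertog and Laurent [6], replace $f_j(x_{[j]})$ by a new variable $y_j$. Put $z=(x,y)$ and $c=(\alpha_0,\beta_0)$, and let $A$ be the matrix with rows $(\alpha_l,\beta_l)$, $l\ge1$. The convex relaxation is

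$$(CP)\qquad \min\ c^Tz\quad\text{s.t.}\quad Az\le\rho,\quad z\in C:=\{z\mid f_j(x_{[j]})\le y_j,\ j=1,\dots,N\}.$$

A feasible solution with $y_j=f_j(x_{[j]})$ for all $j$ is an *E-solution*. We write $\pi^*$ and $\pi$ for the optimal values of $(NCP)$ and $(CP)$. All optimal values are infima, and equal $+\infty$ for infeasible problems.

Let $A_j$ consist of the columns of $A$ that multiply $z_j=(x_{[j]},y_j)$. The constraints are *termwise parallel* if $\operatorname{rank}A_j\le1$ for all $j$. For convex non-affine $f_j$, the main result of [6] (Theorems 2.2 and 2.3 there) says that $(CP)$ then has an optimal E-solution whenever it has an optimal solution. Two arbitrary constraints are treated in [6, Theorem 2.5] under further hypotheses, one being that a multiplier vanishes.

Most later exactness results concern quadratic functions [5, 9, 12, 15, 20]. A recurring hypothesis, found already in [4], is that some multiplicity or dimension is large compared with the number of constraints. Kojima, Kim and Arima [14] show that coupling quadratic blocks that are each exact preserves exactness. Chancelier and De Lara [10] place the scheme of [6] in an abstract framework. When the relaxation is not exact, the Shapley–Folkman lemma gives estimates of the gap [3, 19].

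Our approach is to fix a few blocks. For $S\subseteq\{1,\dots,N\}$ and a reference point $\bar x\in\mathbb R^n$, consider the convex problem

$$(CP_S(\bar x))\qquad \min\ c^Tz\quad\text{s.t.}\quad Az\le\rho,\quad z\in C,\quad z_j=(\bar x_{[j]},f_j(\bar x_{[j]}))\quad(j\in S),$$

with optimal value $\pi_S(\bar x)$. We define a family of *rigid* sets $S$, which depends only on $A$ and the block structure. Our main theorem states that, if no $f_j$ is affine on a line and $\pi>-\infty$, then

$$\pi^*=\inf_{\bar x\in\mathbb R^n}\ \max_{S\text{ rigid}}\ \pi_S(\bar x).\tag{1}$$

No differentiability or constraint qualification is needed, and $\bar x$ need not be feasible. A rigid set contains at most $m-1$ variables. For termwise parallel constraints only $S=\emptyset$ is rigid, and we recover the theorem of [6] for convex $f_j$. That theorem also allows certain nonconvex $f_j$, which we do not treat.

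Parts of this picture have precedents.

- If the $f_j$ have positive definite Hessians and the active gradients are independent, the classical second-order condition shows that fixing at most $m$ variables *at an optimal point* makes the relaxation exact.
- For the CDT problem, which has two convex quadratic constraints, Yuan [21] proved that the Lagrangian Hessian at a minimizer can be taken to have at most one negative eigenvalue. Ai and Zhang [2] characterized when this problem has a duality gap.
- Our two-constraint formula is related to Bohr's theorem that a sum of closed convex plane curves is a convex region or an annulus, and to Kershner's description of the hole [8, 13].

We know of no earlier inequality that holds at an arbitrary reference point, as the one in (1) does.

Section 2 proves (1), derives exactness criteria for $(CP)$, and shows that the result is sharp. Table 1 lists the statements with their hypotheses. Sections 3 and 4 apply the two-constraint case to robust optimization and to approximating the optimal value.

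## 2 Exact convex relaxations after fixing a rigid set

For $T\subseteq\{1,\dots,N\}$, let $A_T=(A_j)_{j\in T}$ and $d(T)=\sum_{j\in T}d_j$. Thus $A_T$ has $d(T)+|T|$ columns. We write $c_j$ for the part of $c$ that multiplies $z_j$, and $f(x)=(f_j(x_{[j]}))_{j=1}^N$.

**Definition 2.1.** *A set $S\subseteq\{1,\dots,N\}$ is rigid if $\operatorname{rank}A_T\ge d(T)+1$ for every nonempty $T\subseteq S$.*

The empty set is rigid, subsets of rigid sets are rigid, and every nonempty rigid set satisfies

$$d(S)\le\operatorname{rank}A-1\le m-1.$$

When all $d_j=1$, the rigid sets are the independent sets of a matroid, a Dilworth truncation (see [16]). We do not use this fact.

**Assumption 1.** *Each $f_j:\mathbb R^{d_j}\to\mathbb R$ is convex, and there is no full line on which it is affine.*

**Remark 2.1.** For convex functions this is only a normalization. If $f_j$ is affine on a line with direction $e$, then for some $\gamma$ we have $f_j(x+te)=f_j(x)+t\gamma$ for all $x$ and $t$ [18, Section 8]. After a linear change of variables within the block, $f_j$ is therefore a function of some variables that satisfies Assumption 1, plus a linear function of the others. Move the latter variables to block $0$ and absorb the linear function in the $\alpha_l$. If $f_j$ is not affine, at least one variable stays in block $j$. This operation preserves $(CP)$ and its E-solutions, and does not increase $\operatorname{rank}A_j$.

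A few applications use a stronger hypothesis, taken from [6, Proposition 2.1].

**Assumption 2.** *Block $0$ is empty, each $f_j$ is convex with $f_j(t)/\|t\|\to\infty$ as $\|t\|\to\infty$, and $\beta_0+\sum_l\bar v_l\beta_l>0$ for some $\bar v\ge0$.*

Assumption 2 implies Assumption 1. It also implies that every set $\{z\in C\mid Az\le\rho',\ c^Tz\le\tau\}$ is compact, so that $\pi>-\infty$. Indeed, on such a set $(c+A^T\bar v)^Tz$ is bounded above. Its $j$-th term has a positive coefficient on $y_j$, and so tends to $+\infty$ as $\|z_j\|\to\infty$ in $\operatorname{epi}f_j$.

### 2.1 A common zero of concave functions

In [6], an E-solution is constructed by moving one block at a time to the graph of $f_j$. If $A_j$ has full column rank, block $j$ cannot move alone without changing $Az$. We therefore move all blocks together and find the right move by a fixed point argument. The scheme of mapping a simplex face by face is borrowed from topological combinatorics; see [1, 17] and the fixed point proofs of Helly's theorem surveyed in [11]. We write $\operatorname{rec}C$ for the recession cone of $C$.

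**Proposition 2.1.** *Let $s_1,\dots,s_N:\mathbb R^p\to\mathbb R$ be concave, let $g_j\ge s_j$ be affine functions, and let $C=\{z\mid s_j(z)\ge0\ \forall j\}$ be nonempty. Let $Z$ be a convex set and $K$ a closed convex cone with $Z+K\subseteq Z$. Let $\mathcal I$ be a family of subsets of $\{1,\dots,N\}$ that contains $\emptyset$ and is closed under taking subsets. Assume:*

- *(i) The cone $R=K\cap\operatorname{rec}C$ contains no line, and $R\subseteq-K$.*
- *(ii) For each $S\in\mathcal I$ there is $z^S\in Z\cap C$ with $g_j(z^S)=0$ for all $j\in S$.*
- *(iii) For each $T\notin\mathcal I$ there are a subset $T'\subseteq T$ with $T'\notin\mathcal I$, and a subspace $V\subseteq K\cup(-K)$ with $\dim V\ge|T'|$, such that $s_i(z+u)=s_i(z)$ for all $i\notin T'$, $z\in\mathbb R^p$ and $u\in V$.*

*Then there is $z\in Z$ with $s_1(z)=\dots=s_N(z)=0$.*

*Proof.* If $S=\{1,\dots,N\}$ belongs to $\mathcal I$, take $z=z^S$. We may thus assume that it does not.

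*Step 1: a cone of directions.* As $R$ is a closed convex cone without lines, some linear function $\chi$ is negative on $R\setminus\{0\}$. Write $u\succ0$ if $u\ne0$ and the first nonzero entry of $(\chi(u),u_1,\dots,u_p)$ is positive. Define

$$P=\{u\in K\mid -u\notin K\ \text{ or }\ u\succ0\}.$$

For every nonzero $u\in K\cup(-K)$, one of $u$ and $-u$ lies in $P$.

The set $P$ is closed under positive scaling, and also under addition. Indeed, let $u,u'\in P$ and suppose that $-(u+u')\in K$. Then $-u=-(u+u')+u'\in K$, and likewise $-u'\in K$. Hence $u\succ0$ and $u'\succ0$, so $u+u'\succ0$. Thus $P$ is convex.

Finally, $P\cap\operatorname{rec}C=\emptyset$. A vector $u$ in this intersection would lie in $R\subseteq-K$. It would then satisfy $u\succ0$, so $u\neq0$ and $\chi(u)\ge0$, contrary to the choice of $\chi$.

*Step 2: choice of directions.* Let $S\in\mathcal I$ and $T\notin\mathcal I$, and take $T'$ and $V$ from (iii). Since $T'\notin\mathcal I$, we have $T'\not\subseteq S$, so $|S\cap T'|<\dim V$. Hence there is a nonzero $u\in V$ along which all $g_j$ with $j\in S\cap T'$ are constant. For $j\in S\setminus T'$, the affine function $t\mapsto g_j(z+tu)$ is bounded below by $s_j(z)$, so it is constant too. Changing the sign of $u$ if necessary, we obtain $u^{S,T}\in P$ such that

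$$g_j\ (j\in S)\ \text{ and }\ s_i\ (i\notin T)\ \text{ are constant in the direction }u^{S,T}.\tag{2}$$

Let $Q\subseteq Z\cap C$ be the convex hull of the points $z^S$, and $U\subseteq P$ the convex hull of the vectors $u^{S,T}$. Both sets are compact. There is $M>0$ such that

$$z+tu\notin C\qquad\text{for all }z\in Q,\ u\in U,\ t\ge M/2.\tag{3}$$

Otherwise there would be points $z^k+t_ku^k\in C$ with $z^k\in Q$, $t_k\to\infty$ and $u^k\to u\in U$. As $C$ is closed and convex, this gives $u\in\operatorname{rec}C$, contradicting Step 1.

*Step 3: a map from a simplex into $Z$.* Let $\Delta=\{q\in\mathbb R^N\mid q\ge0,\ \sum_jq_j\le1\}$. For $q\in\Delta$ and $T\ne\emptyset$, put

$$\lambda_T(q)=|T|\,\max\Big\{0,\ \min_{j\in T}q_j-\max_{j\notin T}q_j\Big\},$$

where a maximum over the empty set is $0$. Then $\lambda_T(q)/|T|$ is the length of the interval of those $t>0$ for which $\{j\mid q_j>t\}=T$. Consequently $\sum_T\lambda_T(q)=\sum_jq_j$, and the sets $T$ with $\lambda_T(q)>0$ form a chain of subsets of the support of $q$.

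Let $\lambda(q)=\sum_{T\notin\mathcal I}\lambda_T(q)$, and define

$$\nu_S(q)=\lambda_S(q)\quad(\emptyset\ne S\in\mathcal I),\qquad \nu_\emptyset(q)=1-\sum_jq_j+\max\{0,\lambda(q)-\tfrac12\}.$$

These nonnegative numbers have sum $\max\{1-\lambda(q),\frac12\}>0$. Dividing by the sum gives continuous weights $\mu_S(q)$, $S\in\mathcal I$, that add up to one. Set

$$z^0(q)=\sum_{S\in\mathcal I}\mu_S(q)z^S,\qquad z(q)=z^0(q)+M\sum_{S\in\mathcal I}\sum_{T\notin\mathcal I}\mu_S(q)\lambda_T(q)\,u^{S,T}.$$

Then $z(q)\in Q+K\subseteq Z$, and the functions $F_j(q)=s_j(z(q))$ are continuous. We claim:

- (a) If $q_j=0$, then $F_j(q)\ge0$.
- (b) If $\sum_iq_i=1$, then $F_j(q)\le0$ for some $j$ with $q_j>0$.

If $q_j=0$, then $j$ lies in no set $T$ with $\lambda_T(q)>0$. By (2), $F_j(q)=s_j(z^0(q))\ge0$. This proves (a).

For (b), suppose first that $\lambda(q)\le\frac12$. Then $\mu_\emptyset(q)=0$, so the sets $S$ with $\mu_S(q)>0$ form a chain of nonempty subsets of the support of $q$. Take $j$ in the smallest of them. By (ii) and (2), $g_j(z(q))=0$, and therefore $F_j(q)\le0$.

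Suppose next that $\lambda(q)>\frac12$. Then $z(q)=z^0(q)+M\lambda(q)u$ with $u\in U$. By (3), $F_j(q)<0$ for some $j$, and $q_j>0$ by (a). This proves (b).

*Step 4: the fixed point.* By Brouwer's theorem, the map sending $q$ to the Euclidean projection of $q+F(q)$ onto $\Delta$ has a fixed point $q$. This point maximizes the linear function $q'\mapsto F(q)^Tq'$ over $\Delta$. The maximum value is $\theta=\max\{0,F_1(q),\dots,F_N(q)\}$. Hence $F_j(q)=\theta$ whenever $q_j>0$, and $\theta=0$ if $\sum_jq_j<1$. If $\sum_jq_j=1$, then (b) also gives $\theta=0$.

Thus $F_j(q)=0$ when $q_j>0$. When $q_j=0$, (a) gives $0\le F_j(q)\le\theta=0$. So $z(q)$ is the required point. $\square$

### 2.2 The case of multiple arbitrary constraints

We can now prove the main result.

**Theorem 2.1.** *Consider $(NCP)$ under Assumption 1, and suppose that $\pi>-\infty$.*

- *(i) Let $\bar x\in\mathbb R^n$ and $\tau\in\mathbb R$. If, for every rigid $S$, problem $(CP_S(\bar x))$ has a feasible solution of value at most $\tau$, then so does $(NCP)$.*
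- *(ii) For every $\bar x\in\mathbb R^n$ we have $\pi^*\le\max_{S\text{ rigid}}\pi_S(\bar x)$, and formula (1) holds.*
- *(iii) For every optimal solution $x^*$ of $(NCP)$ there is a rigid set $S$ such that $(x^*,f(x^*))$ is optimal for the convex problem $(CP_S(x^*))$.*

*Proof.* (i) Choose a subgradient $\zeta_j$ of $f_j$ at $\bar x_{[j]}$. We apply Proposition 2.1 to the family $\mathcal I$ of rigid sets, with

$$s_j(z)=y_j-f_j(x_{[j]}),\qquad g_j(z)=y_j-f_j(\bar x_{[j]})-\zeta_j^T(x_{[j]}-\bar x_{[j]}),$$

$$Z=\{z\mid Az\le\rho,\ c^Tz\le\tau\},\qquad K=\{u\mid u_{[0]}=0,\ Au=0,\ c^Tu\le0\}.$$

Condition (ii) of the proposition holds by hypothesis. In particular, $(CP)$ is feasible.

If $K\cap\operatorname{rec}C$ contained a line, then some $\operatorname{epi}f_j$ would contain a line, necessarily nonvertical. The convex function $f_j$ would be bounded above by an affine function on a line, and hence affine there. This contradicts Assumption 1. Moreover, every $u\in K\cap\operatorname{rec}C$ is a recession direction of the feasible set of $(CP)$. As $\pi>-\infty$, it satisfies $c^Tu=0$, so $-u\in K$. This verifies condition (i).

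A set $T$ that is not rigid has a nonempty subset $T'$ with $\operatorname{rank}A_{T'}\le d(T')$, and $T'$ is not rigid either. Let $V$ be the space of vectors $u$ that satisfy $Au=0$ and vanish outside the blocks of $T'$. Then

$$\dim V=d(T')+|T'|-\operatorname{rank}A_{T'}\ge|T'|.$$

Also $V\subseteq K\cup(-K)$, and the functions $s_i$ with $i\notin T'$ are invariant under $V$. This verifies condition (iii). The proposition now yields an E-solution in $Z$.

(ii) Apply (i) to every real $\tau>\max_S\pi_S(\bar x)$ to obtain the inequality. Conversely, if $\bar x$ is feasible for $(NCP)$, then every $\pi_S(\bar x)$ is at most the objective value of $\bar x$. This gives (1).

(iii) By (ii), $\pi_S(x^*)\ge\pi^*$ for some rigid $S$. The point $(x^*,f(x^*))$ is feasible for $(CP_S(x^*))$ and has value $\pi^*$. $\square$

The theorem of [6] corresponds to the case in which nothing has to be fixed.

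**Corollary 2.1.** *Suppose that $\pi>-\infty$ and that one of the following holds:*

- *Assumption 1 holds and $\operatorname{rank}A_j\le d_j$ for all $j$;*
- *the $f_j$ are convex and not affine, and the constraints are termwise parallel.*

*Then $\pi^*=\pi$. If $(CP)$ has an optimal solution, it has an optimal E-solution.*

*Proof.* Remark 2.1 reduces the second case to the first. In the first case only $\emptyset$ is rigid, and Theorem 2.1(i) applies. $\square$

The freedom to choose $\bar x$ also gives exactness of $(CP)$ itself when the blocks have full rank. The condition below is a polygon inequality: no rigid set may outweigh the remaining blocks.

**Corollary 2.2.** *Under Assumption 1, let $\hat z$ be optimal for $(CP)$, and let $r_j$ be the Euclidean distance from $\hat z_j$ to the graph of $f_j$. Suppose that*

$$\sum_{j\in S}r_j\|A_j^Tv\|\le\sum_{j\notin S}r_j\|A_j^Tv\|\qquad\text{for all rigid }S\text{ and all }v\in\mathbb R^m.\tag{4}$$

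*Then $(CP)$ has an optimal E-solution.*

*Proof.* Choose $\bar x$ so that $\bar z_j=(\bar x_{[j]},f_j(\bar x_{[j]}))$ is at distance $r_j$ from $\hat z_j$ for each $j$. Let $S$ be rigid. The right side of (4) is the support function of the compact convex set $\{\sum_{j\notin S}A_ju_j\mid\|u_j\|\le r_j\}$. By (4), this set contains $\sum_{j\in S}A_j(\hat z_j-\bar z_j)$.

Hence there is $u$ with $Au=0$, $u_{[0]}=0$, $\|u_j\|\le r_j$ for all $j$, and $u_j=\bar z_j-\hat z_j$ for $j\in S$. Both $\hat z+u$ and $\hat z-u$ are feasible for $(CP)$, so $c^Tu=0$. Thus $\hat z+u$ is feasible for $(CP_S(\bar x))$ with value $\pi$. Apply Theorem 2.1(i) with $\tau=\pi$. $\square$

#### Extension to composite and unbounded problems

The proof of Theorem 2.1 uses the set $Z$ only through its convexity and the inclusion $Z+K\subseteq Z$. The theorem therefore remains true, with the same rigid sets, for a constraint $Az\in Y$ with $Y$ convex and an objective $c^Tz+G(Az)$ with $G:\mathbb R^m\to\mathbb R$ convex. This includes equality and conic constraints.

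The hypothesis $\pi>-\infty$ can be dropped if rigidity is defined using $A$ with the row $c^T$ appended. The same proof applies with $K=\{u\mid u_{[0]}=0,\ Au=0,\ c^Tu=0\}$, and rigid sets then contain at most $m$ variables. Some change is necessary: the problem $\min\{x-x^2\mid0\le x\le1\}$ from [6] has $\pi=-\infty$, $\pi^*=0$ and $\operatorname{rank}A=1$.

### 2.3 The case of two constraints

Let $\pi^{(j)}$ be the optimal value of $(CP)$ with the single equation $y_j=f_j(x_{[j]})$ restored. If $d_j=1$, this is the infimum of a one-parameter family of convex problems.

**Theorem 2.2.** *Suppose that Assumption 1 holds, that $\pi>-\infty$, and that no rigid set has more than one element. The last condition holds if $\operatorname{rank}A\le2$, and also if $d_j\ge m/2$ for all $j$. Then*

$$\pi^*=\max_{j=1,\dots,N}\pi^{(j)}.\tag{5}$$

*Proof.* Clearly $\pi^{(j)}\le\pi^*$. Let $\tau>\max_j\pi^{(j)}$. For each $j$, choose a feasible solution of $(CP)$ with $y_j=f_j(x_{[j]})$ and value at most $\tau$, and let $\bar x_{[j]}$ be its $j$-th block of $x$-variables. Choose $\bar x_{[0]}$ arbitrarily. The point $\bar x$ so assembled satisfies the hypothesis of Theorem 2.1(i). Hence $\pi^*\le\tau$. The two sufficient conditions follow from $d(S)\le\operatorname{rank}A-1$. $\square$

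In this proof the blocks of $\bar x$ come from $N$ different solutions, so $\bar x$ need not be feasible. Part (iii) of Theorem 2.1 alone would not suffice.

For a dual optimal $v$, we can also say when the gap is positive. For strictly convex $f_j$ the next result is a necessary and sufficient condition. It is a nonquadratic counterpart of the criterion in [2]; compare also [5, 15] and [6, Theorem 2.5].

**Theorem 2.3.** *Let $m=2$ and let Assumption 2 hold. Let $\hat z$ be optimal for $(CP)$, and let $v\ge0$ be a Lagrange multiplier, meaning that $\hat z$ minimizes $(c+A^Tv)^Tz$ over $C$ and $v^T(A\hat z-\rho)=0$. (Such a $v$ exists under Slater's condition.) Put $J=\{j\mid c_j+A_j^Tv=0\}$. If $\pi<\pi^*$, then*

$$v_1,v_2>0,\quad J=\{j\}\text{ for some }j,\quad d_j=1,\quad \det A_j\ne0,\quad f_j(\hat x_{[j]})<\hat y_j.\tag{6}$$

*If all $f_i$ are strictly convex, then conversely (6) implies $\pi<\pi^*$.*

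*Proof.* Every optimal solution $z$ of $(CP)$ minimizes $(c+A^Tv)^Tz$ over $C$ and satisfies $v^T(Az-\rho)=0$. For $i\notin J$, the block $z_i$ thus minimizes a nonzero linear function over $\operatorname{epi}f_i$, and so lies on the graph of $f_i$.

Let $\pi<\pi^*$. There is a rigid singleton $\{j\}$ such that $f_j(x_{[j]})<y_j$ at every optimal solution. Otherwise we could assemble $\bar x$ as in the previous proof, with $\tau=\pi$. For this $j$ we have $j\in J$, $d_j=1$ and $\det A_j\ne0$.

There is no $u\ne0$ with $Au\le0$, $c^Tu=0$ and $u_i\in\operatorname{rec}(\operatorname{epi}f_i)$ for all $i\ne j$. For such a $u$, the points $\hat z+tu$, $t\ge0$, would remain optimal until block $j$ reached the graph of $f_j$. This would have to happen, since the optimal set is compact.

If $J$ contained some $i\ne j$, then $u_i=(0,1)$ and $u_j=-A_j^{-1}A_iu_i$, with all other blocks zero, would give such a vector. If $v_l=0$, then $u_j=-A_j^{-1}e_l$, with all other blocks zero, would give one. In both cases $c^Tu=-v^TAu=0$. This proves (6).

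Conversely, assume (6) and strict convexity, and let $z$ be optimal. Strict convexity gives $z_i=\hat z_i$ for $i\ne j$. Since $v>0$, we have $Az=\rho=A\hat z$, and so $z_j=\hat z_j$. Thus $\hat z$ is the only optimal solution, and it is not an E-solution. By compactness, $\pi^*$ is attained or equals $+\infty$. Hence $\pi<\pi^*$. $\square$

For rank three, one might expect that restoring two equations gives $\pi^*$. This is false, so the infimum and maximum in (1) cannot in general be exchanged.

**Example 2.1.** Take $f_j(t)=t^2$ and consider

$$\min\ -x_1^2\quad\text{s.t.}\quad x_1^2\le1,\quad x_2-x_3=0,\quad x_2^2-x_3^2-x_1=0.$$

Here $\operatorname{rank}A=3$, $\pi^*=0$ and $\pi=-1$. The points

$$(x;y)=(-1,0,0;\,1,0,1),\qquad(1,0,0;\,1,1,0),\qquad(0,0,0;\,1,0,0)$$

show that the value stays at $-1$ when any two equations $y_j=x_j^2$ are restored.

The maximal rigid sets are $\{1,2\}$ and $\{1,3\}$. Problem $(CP_{\{1,2\}}(\bar x))$ is infeasible if $\bar x_1>0$, problem $(CP_{\{1,3\}}(\bar x))$ is infeasible if $\bar x_1<0$, and $\pi_{\{1\}}(\bar x)=0$ if $\bar x_1=0$. This agrees with (1).

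### 2.4 Sharpness in quadratic optimization

We now show that every maximal rigid set can be needed, even for quadratic functions. The construction adds $m^2$ scalar variables $w_{li}$, $1\le l,i\le m$. Each forms a block with function $w_{li}^2$, and occurs in the constraints only through a term $-w_{li}$ in constraint $l$. These blocks have rank one, so the family of rigid sets does not change.

**Theorem 2.4.** *Let block $0$ be empty and let $f_j=\|\cdot\|^2$ for all $j$. Let $A$ be any matrix for which $\sum_lv_l\beta_l>0$ for some $v\in\mathbb R^m$, and let $S$ be rigid. After adding the variables $w_{li}$, one can choose the objective and right-hand sides so that:*

- *(i) $\pi>-\infty$, and $(NCP)$ has a unique optimal solution $(x^*,0)$;*
- *(ii) if $S'$ contains fewer than $m$ of the new blocks and $S\not\subseteq S'$, then $\pi_{S'}(x^*,0)<\pi^*$.*

*Proof.* Let $\Phi(x)=A(x,f(x))$ and $\Psi(x)=\big((x_{[j]})_{j\notin S},\Phi(x)\big)$. We first find $x^*$ such that

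$$\Psi(x)\ne\Psi(x^*)\text{ for all }x\ne x^*,\qquad\text{and the derivative }\Psi'(x^*)\text{ is injective}.\tag{7}$$

For nonempty $T\subseteq S$ and $\theta\in\{0,1\}$, let $\Omega_{T,\theta}$ be the set of pairs $(x_T,u)$, with $x_T\in\mathbb R^{d(T)}$ and $u=(\xi_j,\eta_j)_{j\in T}\in\ker A_T$, such that

$$\xi_j\ne0,\qquad 2x_{[j]}^T\xi_j+\theta\|\xi_j\|^2=\eta_j\qquad(j\in T).$$

Rigidity gives $\dim\ker A_T\le|T|-1$, and the $|T|$ equations have independent gradients in $x_T$. So $\Omega_{T,\theta}$ is empty or a smooth manifold of dimension at most $d(T)-1$. Its projection to $\mathbb R^{d(T)}$ has measure zero. Choose $x^*$ so that every $x^*_T$ avoids these projections.

If $\Psi(x)=\Psi(x^*)$ with $x\ne x^*$, the blocks in which the two points differ give a point of some $\Omega_{T,1}$ above $x_T^*$. A nonzero vector in $\ker\Psi'(x^*)$ similarly gives a point of some $\Omega_{T,0}$ above $x_T^*$. Hence (7) holds.

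Put $z^*=(x^*,f(x^*))$ and define

$$r(z)=A(z-z^*),\qquad D_j(z)=y_j-2x_{[j]}^{*T}x_{[j]}+\|x^*_{[j]}\|^2,\qquad\varphi(r)=\sum_l\min\{r_l^2,|r_l|\}.$$

On $C$ we have $D_j(z)\ge\|x_{[j]}-x^*_{[j]}\|^2$, with equality if $y_j=f_j(x_{[j]})$. With $b=\sum_lv_l\beta_l>0$ and suitable vectors $a_j$, it follows that on $C$

$$v^Tr(z)=\sum_j\Big(b_jD_j(z)+a_j^T(x_{[j]}-x^*_{[j]})\Big)\ge\sum_j\Big(\frac{b_j}2D_j(z)-\frac{\|a_j\|^2}{2b_j}\Big).$$

Since $|r_l|\le1+\varphi(r)$, there is $\gamma>0$ with

$$\sum_jD_j(z)\le\gamma\big(1+\varphi(r(z))\big)\qquad(z\in C).\tag{8}$$

There is also $\kappa>0$ with

$$\|x-x^*\|^2\le\kappa\Big(\sum_{j\notin S}\|x_{[j]}-x^*_{[j]}\|^2+\varphi\big(\Phi(x)-\Phi(x^*)\big)\Big)\qquad(x\in\mathbb R^n).\tag{9}$$

Near $x^*$ the bracket equals $\|\Psi(x)-\Psi(x^*)\|^2$, and (9) follows from the second part of (7). For large $\|x\|$ it follows from (8). On the remaining compact set the bracket is continuous, and positive by the first part of (7).

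Fix $M>\max\{\gamma,\kappa\}$. Write $w_l=\sum_iw_{li}$, and let $\omega_{li}\ge w_{li}^2$ be the new epigraph variables. Take the constraints $r_l(z)\le w_l$ and the affine objective

$$-\sum_{j\in S}D_j(z)+M\sum_{j\notin S}D_j(z)+M\sum_l\Big(m\sum_i\omega_{li}+2\big(w_l-r_l(z)\big)\Big),\tag{10}$$

whose constant term plays no role. At a feasible point, the $l$-th bracket is at least

$$\min_{w\ge r_l}\{w^2+2(w-r_l)\}\ge\min\{r_l^2,|r_l|\}.$$

So (10) is at least $-\sum_{j\in S}D_j+M\big(\sum_{j\notin S}D_j+\varphi(r)\big)$. By (8), $\pi\ge-\gamma$. By (9), every E-solution has value at least $(M/\kappa-1)\|x-x^*\|^2$. If $x=x^*$, then $r=0$ and $w_l\ge0$, and the value is zero exactly when all $w_{li}=0$. This proves (i), with $\pi^*=0$.

For (ii), take $j\in S\setminus S'$. For each $l$, some variable $w_{li}$ is not fixed by $S'$. Starting from the optimal solution, increase $y_j$ by $\varepsilon>0$. For each $l$, set one unfixed $w_{li}$ equal to $\varepsilon\beta_{lj}$, with $\omega_{li}=w_{li}^2$. The resulting point is feasible for $(CP_{S'}(x^*,0))$. Its value is $-\varepsilon+Mm\varepsilon^2\sum_l\beta_{lj}^2$, which is negative for small $\varepsilon$. $\square$

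Thus, for these matrices, no maximal rigid set can be omitted from Theorem 2.1. For the $m$ constraint functions $x_1,\dots,x_{m-1}$ and $\sum_{j<m}x_j^2$, we have $\operatorname{rank}A_T=|T|+1$ for all nonempty $T$, so $\{1,\dots,m-1\}$ is rigid. Theorem 2.4 then gives a fully separable problem with $m$ constraints in which $m-1$ variables must be fixed.

| Constraints | Conditions | Conclusion | Result |
|---|---|---|---|
| Arbitrary | Assumption 1, $\pi>-\infty$ | Formula (1) | Theorem 2.1 |
| $\operatorname{rank}A_j\le d_j$ for all $j$ | Assumption 1, $\pi>-\infty$ | $\pi^*=\pi$ | Corollary 2.1 |
| Arbitrary | Assumption 1, (4) at an optimal solution of $(CP)$ | Optimal E-solution | Corollary 2.2 |
| $\operatorname{rank}A\le2$ | Assumption 1, $\pi>-\infty$ | $\pi^*=\max_j\pi^{(j)}$ | Theorem 2.2 |
| $m=2$ | Assumption 2, Slater point, strictly convex $f_j$ | $\pi<\pi^*$ if and only if (6) | Theorem 2.3 |

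Table 1: Hypotheses and conclusions of the exactness results.

## 3 Application to Robust Optimization

As explained in [6, Section 3], substituting a separable decision rule into an uncertain linear constraint gives a condition of the form

$$\gamma(\xi)+\alpha_0(\xi)^Ta+\beta_0(\xi)^Tf(a)\ge\eta\qquad\forall a\in\mathcal A.\tag{11}$$

Here $f(a)=(f_1(a_1),\dots,f_n(a_n))$, and $\gamma,\alpha_0,\beta_0$ are affine in the decision $\xi$. The exact reformulation in [6] requires termwise parallel constraints for $\mathcal A$. We treat two constraints without that requirement:

$$\mathcal A=\{a\in\mathbb R^n\mid\alpha_l^Ta+\beta_l^Tf(a)\le\rho_l,\ l=1,2\}.$$

For $v\in\mathbb R^2$, put $p_i=\alpha_{0i}(\xi)+\sum_lv_l\alpha_{li}$ and $b_i=\beta_{0i}(\xi)+\sum_lv_l\beta_{li}$. With $f_i^*$ the Fenchel conjugate, let $\psi_i(p,b)=-bf_i^*(-p/b)$ for $b>0$. Set $\psi_i(0,0)=0$, and $\psi_i(p,b)=-\infty$ in all other cases.

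**Theorem 3.1.** *Let each $f_i$ be convex with $f_i(t)/|t|\to\infty$ as $|t|\to\infty$, and suppose that $\bar v_1\beta_1+\bar v_2\beta_2>0$ for some $\bar v\ge0$. Then $\xi$ satisfies (11) if and only if there is an index $j$ such that, for all $t\in\mathbb R$,*

$$\gamma(\xi)+\sup_{v\ge0}\Big\{p_jt+b_jf_j(t)+\sum_{i\ne j}\psi_i(p_i,b_i)-\rho^Tv\Big\}\ge\eta.\tag{12}$$

*Proof.* After scaling $\bar v$, Assumption 2 holds for the objective $c=(\alpha_0(\xi),\beta_0(\xi))$. By Theorem 2.2, (11) holds if and only if $\gamma(\xi)+\pi^{(j)}\ge\eta$ for some $j$.

Fix $j$ and $t$. Let $C'=\{z\in C\mid z_j=(t,f_j(t))\}$ and $h_t(r)=\inf\{c^Tz\mid z\in C',\ Az\le\rho+r\}$, so that $\pi^{(j)}=\inf_th_t(0)$. The function $h_t$ is convex. It is proper and lower semicontinuous by the compactness noted after Assumption 2. Hence it equals its biconjugate [18, Theorem 12.2], which gives

$$h_t(0)=\sup_{v\ge0}\ \inf_{z\in C'}\ \{(c+A^Tv)^Tz-\rho^Tv\}.$$

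The inner infimum separates over the blocks and equals the expression in braces in (12). $\square$

Thus the dual description becomes exact once the multipliers may depend on a single coordinate of the uncertain vector. Condition (12) is semi-infinite, and we do not claim a finite convex reformulation.

## 4 Complexity results

Formula (5) allows the variables to be discretized one at a time. With $k$ intervals per variable, it suffices to solve $nk$ convex problems, whereas the joint discretization has $k^n$ cells. Let $B=\max_{l\ge0,\,j}|\beta_{lj}|$, and let $\pi^*(\epsilon)$ be the optimal value of $(NCP)$ when each $\rho_l$ is increased by $\epsilon$.

**Proposition 4.1.** *Let $m=2$ and all $d_j=1$, and let Assumption 2 hold. Suppose that the feasible set of $(NCP)$ lies in $[-D,D]^n$ and that each $f_j$ has a $\Lambda$-Lipschitz derivative on $[-D,D]$, where $D,\Lambda>0$. For $\delta>0$, the optimal values of $n\lceil D\sqrt{\Lambda/(2\delta)}\,\rceil$ convex problems determine a value $\underline\pi$ with*

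$$\pi^*(B\delta)-B\delta\le\underline\pi\le\pi^*.$$

*Each of these problems is $(CP)$ with three additional linear inequalities.*

*Proof.* Divide $[-D,D]$ into $\lceil D\sqrt{\Lambda/(2\delta)}\,\rceil$ intervals of equal length $h$. On each interval $I$, the chord of $f_j$ exceeds $f_j$ by at most $\Lambda h^2/8\le\delta$. Let $\pi_{j,I}$ be the optimal value of $(CP)$ with the extra requirements that $x_j\in I$ and that $(x_j,y_j)$ lie on or below this chord. Put $\underline\pi=\max_j\min_I\pi_{j,I}$.

For each $j$, every E-solution is feasible for one of these problems. Hence $\underline\pi\le\pi^*$.

Now let $\tau>\underline\pi$. For each $j$, problem $(CP)$ has a feasible solution of value at most $\tau$ with $y_j-f_j(x_j)\le\delta$. Lowering $y_j$ to $f_j(x_j)$ changes the objective and each constraint by at most $B\delta$. Theorem 2.2, applied with right-hand sides $\rho_l+B\delta$, gives $\pi^*(B\delta)\le\tau+B\delta$. $\square$

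For quadratic functions with a fixed number of constraints, one of them ellipsoidal, Bienstock [7] obtains running time polynomial in $\log(1/\delta)$. Proposition 4.1 requires no algebraic structure of the $f_j$, but it approximates only the optimal value.

For general $m$, Theorem 2.1 is a structural result and does not provide an efficient algorithm. When rigid sets may be large, the problem is NP-hard even with $\pi>-\infty$, since the constraints $x_j^2=1$ for all $j$ and $\sum_ja_jx_j=0$ encode the partition problem.
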